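# Exact Sparse Recovery from Saturated Measurements without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Needham proved that ℓ₁-minimization recovers sparse vectors from independent saturated Gaussian measurements, exactly at small magnitudes and approximately at larger ones. We show that recovery is exact up to any prescribed magnitude and that independence is not needed. Our theorem applies to Gaussian matrices with stationary rows, which include matrices with independent entries, Toeplitz matrices, and partial circulant matrices with any fixed sampling set. Let β bound the ratio of the typical size of a measurement to the saturation threshold. For these three families, and up to logarithmic factors, ℓ₁-minimization recovers all s-sparse vectors from β³s measurements, and a scale-invariant linear program does so from βs measurements. Both procedures have robust versions, which amplify presaturation errors by a factor β^{3/2}. None of the three powers of β can be lowered. The main tool is a uniform local limit theorem, proved by revealing the measurements through noise of decreasing intensity.

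*Key words and phrases:* Compressive sensing, saturation, random convolutions, linear programming, chaining.

*AMS classification:* 94A12, 90C05, 60G15, 60B20.

## 1 Introduction

This article is about recovering sparse vectors from saturated measurements that are statistically dependent, such as the clipped samples of a single random convolution. We recall what is known, describe the matrices to be studied, and state the main theorem. Notation is gathered at the end of the section.

### 1.1 Saturated and structured compressive sensing

Let the saturation function $\mathcal S(t)=\max\{-\mu,\min\{t,\mu\}\}$ act entrywise on vectors. Foucart and Needham [9] studied the recovery of $s$-sparse vectors $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathcal S(\mathbf{Ax})$ by minimizing $\|\mathbf z\|_1$ subject to $\mathcal S(\mathbf{Az})=\mathbf y$. Their matrix $\mathbf A\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,\sigma^2)$ entries. Their main theorem gives, with high probability and uniformly in $\mathbf x$:

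- exact recovery when $\sigma\|\mathbf x\|_2\le\alpha\mu$ for a small constant $\alpha$, if $m\ge Cs\ln(eN/s)$;
- relative error at most $\delta$ when $\alpha\mu\le\sigma\|\mathbf x\|_2\le\beta\mu$, if $m\ge C_\beta\delta^{-4}s\ln(eN/s)$.

Laska, Boufounos, Davenport, and Baraniuk [12] had earlier shown that a limited number of saturated measurements can be discarded. Foucart and Li [8] later treated errors that occur before saturation. The sharpest dependence on large $\beta$ that we know of in the literature is due to Abdalla, Freeman, Ramos, and Taylor [1, Theorem 1.10]. They prove a lower Lipschitz bound of order $\beta^{-3/2}$ for the normalized measurement map. It holds on sparse vectors if $m\ge C\beta\ln(\beta)\,s\ln(eN/s)$, and on effectively sparse vectors if $m\ge C\beta^3\ln(\beta)\,s\ln(eN/s)$.

These guarantees concern matrices with independent rows. In radar, imaging, and channel estimation, one often samples a convolution instead. Without saturation, this situation is covered by the restricted isometry theorem of Krahmer, Mendelson, and Rauhut [11]. That property does not suffice for large $\beta$, since it does not even guarantee one nonsaturated measurement. The closest nonlinear results concern approximate recovery from one-bit measurements. Dirksen, Jung, and Rauhut [4] require random sampling locations and $s\le c\sqrt{N/\ln N}$, while Dirksen and Mendelson [5] require random sampling locations and random thresholds.

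### 1.2 Stationary Gaussian measurements

Let $\mathbf B\in\mathbb R^{n\times N}$ have jointly Gaussian entries, and assume that

- each row $\mathbf b_i$ has the distribution $\mathcal N(\mathbf 0,\mathbf I_N)$;
- the distribution of $\mathbf B$ is invariant under a transitive group of row permutations.

Let $\Omega$ be any fixed set of $m$ row indices. We call the scaled row-submatrix $\mathbf A=\sigma\mathbf B_\Omega$ a *stationary Gaussian matrix*. The dependence between the rows is measured by the norm
$$\|\mathbf x\|_{\mathbf B}:=\|\operatorname{Cov}(\mathbf{Bx})\|^{1/2}\ \ge\ \|\mathbf x\|_2 .$$
Put $K_s:=\{\mathbf x:\|\mathbf x\|_2\le1,\ \|\mathbf x\|_1\le\sqrt s\}$, and let $\mathcal N(K_s,t)$ be the least number of $\|\cdot\|_{\mathbf B}$-balls of radius $t$ that cover $K_s$. A pair $(R,\Gamma)$ with $1\le R\le\sqrt\Gamma$ is *admissible for the sparsity $s$* if
$$\sup_{\mathbf x\in K_s}\|\mathbf x\|_{\mathbf B}\le R\qquad\text{and}\qquad\ln\mathcal N(K_s,t)\le\frac{\Gamma}{t^2}\quad\text{for all }t>0.\tag{1}$$

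There are two main examples, verified in Lemma 2.

*Independent entries.* One can take $R=1$ and $\Gamma=Cs\ln(eN/s)$.

*Convolutions.* Let $N\le n$ and $B_{ij}=g_{i-j}$, where the $g_k$, $k\in\mathbb Z_n$, are independent standard Gaussian variables. One can take $R=\sqrt s$ and $\Gamma=Cs\ln^2(2n)$. The choice $n=N$ gives partial circulant matrices. The choice $n=m+N$, $\Omega=\{1,\dots,m\}$ gives Toeplitz matrices.

### 1.3 Overview of the results

As in [8], we allow a presaturation error, so that $\mathbf y=\mathcal S(\mathbf{Ax}+\mathbf e)$ with $\|\mathbf e\|_2\le\eta$. Denoting the rows of $\mathbf A$ by $\mathbf a_i$, define $\mathbf d(\mathbf z,\theta)\in\mathbb R^m$ by
$$d_i(\mathbf z,\theta)=\begin{cases}|\langle\mathbf a_i,\mathbf z\rangle-\theta y_i|,&|y_i|<\mu,\\ \big(\theta\mu-\operatorname{sgn}(y_i)\langle\mathbf a_i,\mathbf z\rangle\big)_+,&|y_i|=\mu.\end{cases}$$
Then $\|\mathbf d(\mathbf z,1)\|_2$ is the least norm of a vector $\mathbf e'$ with $\mathcal S(\mathbf{Az}+\mathbf e')=\mathbf y$. The first recovery procedure outputs a solution $\mathbf x^\sharp$ of
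$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to}\quad\|\mathbf d(\mathbf z,1)\|_2\le\eta.\tag{2}$$
For $\eta=0$, this is the program of [9]. The second procedure solves
$$\underset{\mathbf z\in\mathbb R^N,\ \theta\ge0}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to}\quad\|\mathbf d(\mathbf z,\theta)\|_2\le\theta\eta,\quad\langle\operatorname{sgn}(\mathbf y),\mathbf{Az}\rangle=1,\tag{3}$$
and outputs $\mathbf x^\sharp=\mathbf z/\theta$. If $\mathbf y=\mathbf 0$, it outputs $\mathbf 0$. The normalization in (3) is borrowed from the one-bit program of Plan and Vershynin [13], and $\theta$ comes from the Charnes–Cooper substitution [3]. Both (2) and (3) are second-order cone programs, and they are linear programs when $\eta=0$. Neither needs to know $s$ or $\beta$.

**Theorem 1.** *Let $\mathbf A\in\mathbb R^{m\times N}$ be a stationary Gaussian matrix, and let $(R,\Gamma)$ be admissible for the sparsity $s$. Given $\beta\ge1$, set $L=\ln(e\beta R)$. Say that a procedure succeeds if, for all $s$-sparse $\mathbf x$ and all $\mathbf e,\eta$ with*
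$$\sigma\|\mathbf x\|_2\le\beta\mu,\qquad\|\mathbf e\|_2\le\eta\le c\sqrt m\,\min\{\mu/\sqrt\beta,\ \sigma\|\mathbf x\|_2\},\tag{4}$$
*every output obtained from $\mathbf y=\mathcal S(\mathbf{Ax}+\mathbf e)$ satisfies*
$$\|\mathbf x-\mathbf x^\sharp\|_2\le C\beta^{3/2}\frac{\eta}{\sigma\sqrt m}.\tag{5}$$
*In particular, success includes exact recovery when $\eta=0$.*

*(a) If $m\ge C\beta^3\Gamma L^6$, then (2) succeeds with probability at least $1-\exp(-cm/(\beta^3R^2L^2))$.*

*(b) If $m\ge C\beta\,\Gamma L^6$, then (3) succeeds with probability at least $1-\exp(-cm/(\beta R^2L^2))$.*

*The constants $C,c>0$ are absolute.*

For independent entries, Part (a) contains both parts of the theorem of [9], with the error $\delta$ replaced by zero and the factor $\delta^{-4}$ removed. In that case, the lower Lipschitz bounds of [1] need fewer factors of $\ln\beta$ than we do. The main advance over [1, 8, 9] is that the rows may be strongly dependent. For a partial Gaussian circulant matrix with any sampling set, Part (b) gives uniform exact recovery by linear programming as soon as
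$$m\ge C\,\beta\,s\,\ln^2(2N)\,\ln^6(e\beta s).$$
No condition such as $s\le\sqrt N$ is imposed, although only a fraction of order $1/\beta$ of the measurements may escape saturation.

Proposition 13 shows that every procedure needs $m\ge c\beta s$, that (2) needs $m\ge c\beta^3s$ for circulant matrices, and that (5) is optimal up to a constant. We do not claim that the logarithmic factors are optimal, and our proof does not cover non-Gaussian matrices.

The difficulty is that $\|\mathbf x\|_{\mathbf B}$ can equal $\sqrt s\,\|\mathbf x\|_2$ for a convolution. Such an $\mathbf x$ may produce only about $m/s$ independent values, so a union bound over a Euclidean net requires $m$ of order at least $s^2$. We instead reveal $\mathbf{Bx}$ gradually through Gaussian noise. Early stages have poor concentration, but depend only on a coarse approximation of $\mathbf x$. Later stages need finer approximations, but concentrate better. A localization estimate (Lemma 6) keeps the cost linear in $\beta$.

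Observation through decreasing noise is a form of Eldan's stochastic localization [7], as presented by El Alaoui and Montanari [6]. Chaining in the norm $\|\cdot\|_{\mathbf B}$ comes from [11]. A related balance between large Fourier coefficients and short descriptions appears in the work of Haviv and Regev [10].

Section 2 contains the probabilistic argument, Section 3 deduces Theorem 1, and Section 4 proves the lower bounds.

### 1.4 Notation

The set of $s$-sparse vectors is $\Sigma_s$, with $\Sigma_s=\mathbb R^N$ if $s\ge N$. The unit ball of $\ell_p$ is $\mathbb B_p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The density of $\mathcal N(\mathbf 0,\mathbf Q)$ on $\mathbb R^2$ is $\phi_{\mathbf Q}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We write $\mathbf{Bx}=\mathbf V_{\mathbf x}\mathbf g$, where $\mathbf g$ is a standard Gaussian vector and the matrix $\mathbf V_{\mathbf x}$ is linear in $\mathbf x$. Thus
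$$\|\mathbf V_{\mathbf x}\|=\|\mathbf x\|_{\mathbf B},\qquad\|\mathbf V_{\mathbf x}\|_F^2=n\|\mathbf x\|_2^2.$$

For a centered Gaussian vector $\mathbf f$, put $\operatorname{sd}(\mathbf f)=\|\operatorname{Cov}(\mathbf f)\|^{1/2}$. For 1-Lipschitz $F$ and $H>0$, Gaussian concentration [2, Chapters 3 and 5] gives
$$\operatorname{Var}F(\mathbf f)\le\operatorname{sd}(\mathbf f)^2,\qquad\mathbb P\big(F(\mathbf f)-\mathbb EF(\mathbf f)>\operatorname{sd}(\mathbf f)\sqrt{2H}\big)\le e^{-H}.\tag{6}$$

Nets of a subset of $\mathbb R^N$ are taken inside that subset and with respect to $\|\cdot\|_{\mathbf B}$. By (1),
$$\text{any subset of a translate of }\rho K_s\text{ has a }t\text{-net of size at most }\exp(4\Gamma\rho^2/t^2).\tag{7}$$
For an integer $q\ge1$, the inclusion $K_{q^2s}\subseteq qK_s$ shows that $(qR,q^2\Gamma)$ is admissible for the sparsity $q^2s$.

## 2 The density of nonsaturated measurements

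The goal of this section is to show that every sparse vector has many small measurements, and that the corresponding rows detect every effectively sparse orthogonal direction.

### 2.1 Auxiliary lemmas

We begin with the two examples, for which the arguments are standard.

**Lemma 2.** *The pairs $(R,\Gamma)$ listed in Section 1.2 are admissible for $s\le N$.*

*Proof.* For independent entries, $\|\cdot\|_{\mathbf B}=\|\cdot\|_2$. The Gaussian mean width of $K_s$ satisfies $w(K_s)^2\le Cs\ln(eN/s)$, see [14]. Sudakov's inequality $\ln\mathcal N(K_s,t)\le Cw(K_s)^2/t^2$ gives (1).

For convolutions,
$$\|\mathbf x\|_{\mathbf B}=\max_{k}\Big|\sum_jx_je^{2\pi\mathrm ijk/n}\Big|\le\|\mathbf x\|_1 .$$
This gives $R=\sqrt s$ and settles the case $t\ge\sqrt s$. For $t<\sqrt s$, we use Maurey's method. Each $\mathbf x\in K_s$ is the mean of a random vector whose values are $\mathbf 0$ and $\pm\sqrt s$ times the coordinate vectors. By Hoeffding's inequality and a union bound over the $n$ frequencies, some average of $q$ such values is within distance $C\sqrt{s\ln(2n)/q}$ of $\mathbf x$. There are at most $(2N+1)^q$ averages. Take $q=\lceil C^2s\ln(2n)/t^2\rceil$. □

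The next two lemmas split an approximation error into a part that is small in every entry and a part that is small in $\ell_2$.

**Lemma 3.** *Let $\mathbf f\in\mathbb R^p$ be a centered Gaussian vector whose entries have variance at most $\nu^2$. For $\ell,H>0$, with probability at least $1-e^{-H}$,*
$$\mathbf f\in\nu\ell\,\mathbb B_\infty+\big(\nu\sqrt p\,e^{-\ell^2/4}+\operatorname{sd}(\mathbf f)\sqrt{2H}\big)\mathbb B_2 .$$

*Proof.* A standard Gaussian variable satisfies $\mathbb E(|g|-\ell)_+^2\le e^{-\ell^2/2}$. Hence the Euclidean distance from $\mathbf f$ to $\nu\ell\,\mathbb B_\infty$ has mean at most $\nu\sqrt p\,e^{-\ell^2/4}$. Apply (6) to this distance. □

**Lemma 4.** *Let $\kappa\in(0,1]$, $\ell,H>0$, and $\lambda=\ln(eR/\kappa)$. Each of the following holds with probability at least $1-e^{-H}$, simultaneously for all $\mathbf v\in K_s\cap\kappa\mathbb B_2$:*
$$\mathbf B_\Omega\mathbf v\in C\lambda\Big[\kappa\ell\,\mathbb B_\infty+\big(\sqrt m\,e^{-\ell^2/4}+\sqrt\Gamma+R\sqrt H\big)\mathbb B_2\Big],\tag{8}$$
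$$\|\mathbf B_\Omega\mathbf v\|_2\le C\big(\kappa\sqrt m+\lambda\sqrt\Gamma+R\sqrt H\big).\tag{9}$$

*Proof.* We first reduce to a finite set. Let $q=\lfloor s/\kappa^2\rfloor$ and $T=\Sigma_q\cap\kappa\mathbb B_2\subseteq K_s$. Split $\mathbf v\in K_s\cap\kappa\mathbb B_2$ into blocks of $q$ entries in order of decreasing magnitude. The $\ell_2$-norms of the blocks sum to at most $\kappa+\sqrt{s/q}\le3\kappa$, so $\mathbf v\in3\operatorname{conv}T$.

Let $F$ be a $(\kappa/4)$-net of $T$ with $\ln|F|\le64\Gamma/\kappa^2$. A point of $T$ differs from its net point by a $2q$-sparse vector of $\ell_2$-norm at most $\kappa/4$. Thus $T\subseteq F+\frac12\operatorname{conv}T$, and comparing support functions gives $\operatorname{conv}T\subseteq2\operatorname{conv}F$. By convexity, it suffices to prove (8) and (9) on $F$.

Let $j_*\le2\lambda$ be the least integer with $2^{j_*}\kappa>R$. For $\mathbf v\in F$, set $\mathbf v_0=\mathbf v$ and $\mathbf v_{j_*}=\mathbf 0$. For $0<j<j_*$, let $\mathbf v_j$ be a nearest point to $\mathbf v$ in a $2^j\kappa$-net of $F$ given by (7). The link $\mathbf v_j-\mathbf v_{j+1}$ has $\ell_2$-norm at most $2\kappa$ and $\|\cdot\|_{\mathbf B}$-norm at most $3\cdot2^j\kappa$. It takes at most $\exp(C\Gamma/(2^j\kappa)^2)$ values.

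Apply Lemma 3 to the image of each link, with $H$ replaced by $H+(C+1)\Gamma/(2^j\kappa)^2$. Since $\Gamma\ge R^2$, the total failure probability is at most $e^{-H}\sum_{i\ge0}e^{-4^i}\le e^{-H}$. Summing the $j_*$ links gives (8).

For (9), we use [11, Theorem 3.5(a) and (2.1)]: any finite set $\mathcal V$ of matrices of operator norm at most $R$ satisfies
$$\mathbb E\max_{\mathbf V\in\mathcal V}\|\mathbf{Vg}\|_2\le C\Big(\max_{\mathbf V\in\mathcal V}\|\mathbf V\|_F+\int_0^R\sqrt{\ln\mathcal N(\mathcal V,\|\cdot\|,t)}\,dt\Big),$$
where the covering numbers refer to the operator norm. For $\mathcal V=\{(\mathbf V_{\mathbf v})_\Omega:\mathbf v\in F\}$, the first term is at most $\kappa\sqrt m$ and the integrand is at most $C\sqrt\Gamma/\max\{t,\kappa\}$. The maximum is an $R$-Lipschitz function of $\mathbf g$, so (6) yields (9). □

We now turn to noisy observations. Let $\mathbf g,\boldsymbol\zeta$ be independent standard Gaussian vectors, $\mathbf V$ a matrix, and $t>0$. With $\mathbf W=\mathbf{VV}^\top(\mathbf{VV}^\top+t^2\mathbf I)^{-1}$, Gaussian regression gives
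$$\mathbf Z:=\mathbb E[\mathbf{Vg}\mid\mathbf{Vg}+t\boldsymbol\zeta]=\mathbf W(\mathbf{Vg}+t\boldsymbol\zeta),\qquad\operatorname{Cov}(\mathbf{Vg}-\mathbf Z)=t^2\mathbf W\preceq t^2\mathbf I.\tag{10}$$

**Lemma 5.** *Define $\mathbf W',\mathbf Z'$ likewise from a matrix $\mathbf V'$, using the same $\mathbf g,\boldsymbol\zeta,t$. With $\Delta=\|\mathbf V-\mathbf V'\|$, one has*
$$\operatorname{sd}(\mathbf Z-\mathbf Z')\le5\Delta,\qquad\mathbb E\|\mathbf Z-\mathbf Z'\|_2^2\le25\Delta^2\max\{\operatorname{tr}\mathbf W,\operatorname{tr}\mathbf W'\}.$$

*Proof.* By scaling, assume $t=1$. Put $\mathbf E=\mathbf V-\mathbf V'$, $\mathbf P=\mathbf I-\mathbf W=(\mathbf I+\mathbf{VV}^\top)^{-1}$, $\mathbf P'=\mathbf I-\mathbf W'$, and $\mathbf T=\mathbf I-(\mathbf I+\mathbf V'^\top\mathbf V')^{-1}$. The resolvent identity gives
$$\mathbf W-\mathbf W'=(\mathbf{PV})\mathbf E^\top\mathbf P'+\mathbf{PE}(\mathbf P'\mathbf V')^\top.$$
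From $\mathbf P'\mathbf V'=\mathbf V'(\mathbf I-\mathbf T)$ we get $\mathbf{PV}-\mathbf P'\mathbf V'=\mathbf P(\mathbf E-\mathbf{VE}^\top\mathbf V')(\mathbf I-\mathbf T)$, and hence
$$\mathbf{WV}-\mathbf W'\mathbf V'=\mathbf{WE}+\mathbf{PET}+(\mathbf{PV})\mathbf E^\top(\mathbf P'\mathbf V').$$
Each of the five terms is a product of $\mathbf E$ or $\mathbf E^\top$ with contractions. Up to transposition, one of these contractions is $\mathbf W$, $\mathbf T$, $\mathbf{PV}$, or $\mathbf P'\mathbf V'$. A singular value decomposition shows that its squared Frobenius norm is at most $\max\{\operatorname{tr}\mathbf W,\operatorname{tr}\mathbf W'\}$. This bounds the operator and Frobenius norms of the map $(\mathbf g,\boldsymbol\zeta)\mapsto\mathbf Z-\mathbf Z'$ as claimed. □

Let $\lambda_j$ be the singular values of $\mathbf V_{\mathbf x}$, and define
$$r_\tau(\mathbf x)^2:=\frac1n\sum_j\frac{\tau^2\lambda_j^2}{\tau^2+\lambda_j^2}.$$
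By (10), this is the average variance left in the entries of $\mathbf{Bx}$ after observing $\mathbf{Bx}+\tau\boldsymbol\zeta$. As functions of $\tau$, the quantity $r_\tau(\mathbf x)$ is nondecreasing and $r_\tau(\mathbf x)/\tau\le1$ is nonincreasing. When little variance is left, a coarse approximation already locates $\mathbf x$ accurately.

**Lemma 6.** *If $\mathbf x,\mathbf x'\in\Sigma_s$ satisfy $r_\tau(\mathbf x),r_\tau(\mathbf x')\le\rho$ and $\|\mathbf x-\mathbf x'\|_{\mathbf B}\le\tau$, then $\mathbf x-\mathbf x'\in5\rho K_s$.*

*Proof.* For both $\mathbf V_{\mathbf x}$ and $\mathbf V_{\mathbf x'}$, we have $\sum_j\min\{\lambda_j,\tau\}^2\le2n\rho^2$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the span of their left singular vectors with singular values above $\tau$. Its rank is at most $4n\rho^2/\tau^2$. Moreover, $(\mathbf I-\boldsymbol\Pi)\mathbf V_{\mathbf x}$ and $(\mathbf I-\boldsymbol\Pi)\mathbf V_{\mathbf x'}$ have squared Frobenius norm at most $2n\rho^2$. Therefore
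$$n\|\mathbf x-\mathbf x'\|_2^2=\|\boldsymbol\Pi\mathbf V_{\mathbf x-\mathbf x'}\|_F^2+\|(\mathbf I-\boldsymbol\Pi)\mathbf V_{\mathbf x-\mathbf x'}\|_F^2\le4n\rho^2+8n\rho^2.$$
Since $\mathbf x-\mathbf x'$ is $2s$-sparse, its $\ell_1$-norm is at most $\sqrt{24s}\,\rho$. □

The last lemma concerns the statistic that we will track. Fix $\mathbf p\in\mathbb R^2$. For $\mathbf Z=(\mathbf Z_i)\in(\mathbb R^2)^n$ and a $2\times2$ matrix $\mathbf Q\succeq\mathbf I$, set
$$\Phi(\mathbf Z,\mathbf Q)=\Big[\frac1m\sum_{i\in\Omega}\phi_{\mathbf Q}(\mathbf Z_i-\mathbf p)\Big]^{1/2}.$$
From now on, $2\times2$ matrices act on $(\mathbb R^2)^n$ block by block.

**Lemma 7.** *Let $\mathbf Q,\mathbf Q'\succeq\mathbf I$, and put $\mathbf f=\mathbf Q^{-1/2}(\mathbf Z'-\mathbf Z)_\Omega\in\mathbb R^{2m}$.*

*(i) One has $|\Phi(\mathbf Z',\mathbf Q)-\Phi(\mathbf Z,\mathbf Q)|\le\|\mathbf f\|_2/\sqrt m$.*

*(ii) Let $\ell\ge2$, $0<\varepsilon\le1/2$, and $\omega\ge0$. If $\mathbf f\in(\varepsilon/\ell)\mathbb B_\infty+\omega\sqrt m\,\mathbb B_2$ and $\|\mathbf Q^{-1/2}(\mathbf Q'-\mathbf Q)\mathbf Q^{-1/2}\|\le\varepsilon/\ell^2$, then*
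$$|\Phi(\mathbf Z',\mathbf Q')-\Phi(\mathbf Z,\mathbf Q)|\le C\big(\varepsilon\,\Phi(\mathbf Z,\mathbf Q)+\omega+e^{-\ell^2/4}\big).$$

*Proof.* The function
$$\mathbf v\mapsto\phi_{\mathbf Q}(\mathbf Q^{1/2}\mathbf v)^{1/2}=(2\pi)^{-1/2}(\det\mathbf Q)^{-1/4}e^{-\|\mathbf v\|_2^2/4}$$
is 1-Lipschitz. Part (i) follows from the triangle inequality in $\ell_2^m$.

By (i), it suffices to prove (ii) for $\omega=0$. Put $a_i=\|\mathbf Q^{-1/2}(\mathbf Z_i-\mathbf p)\|_2$ and $a_i'=\|\mathbf Q'^{-1/2}(\mathbf Z_i'-\mathbf p)\|_2$, and note that $|\ln(\det\mathbf Q'/\det\mathbf Q)|\le C\varepsilon$. If $a_i\le2\ell$, then $|a_i'^2-a_i^2|\le C\varepsilon$, so the ratio of the square roots of the two densities is within $C\varepsilon$ of one. If $a_i>2\ell$, then $a_i'\ge\ell$, so both square roots are at most $e^{-\ell^2/4}$. Apply the triangle inequality again. □

### 2.2 Main result

The following local limit theorem is uniform over pairs of vectors. The expectation $\phi_{\mathbf I+\mathbf U^\top\mathbf U}(\mathbf p)$ in its statement is at most $1/\beta$, and the error is small on that scale.

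**Proposition 8.** *Let $\beta\ge1$, $\delta\in(0,1]$, $\mathbf p\in\mathbb R^2$, and $\Lambda=\ln(e\beta R/\delta)$. If $m\ge C\delta^{-4}\beta\,\Gamma\Lambda^6$, then with probability at least $1-\exp(-c\delta^2m/(\beta R^2\Lambda^2))$,*
$$\Big|\frac1m\sum_{i\in\Omega}\phi_{\mathbf I}(\mathbf U^\top\mathbf b_i-\mathbf p)-\phi_{\mathbf I+\mathbf U^\top\mathbf U}(\mathbf p)\Big|\le\frac\delta\beta$$
*for all $\mathbf U=[\mathbf x\,|\,\mathbf w]\in\mathbb R^{N\times2}$ with $\mathbf x\in\Sigma_s$, $\|\mathbf x\|_2=\beta$, and $\mathbf w\in K_s$.*

*Proof.* We assume that $\delta$ is below a small absolute constant and that $m\ge\delta^{-4}\beta\Gamma\Lambda^6$, and we prove the bound $C\delta/\beta$. The statement then follows on rescaling $\delta$. Set
$$\kappa=\frac{\delta}{\Lambda^2},\qquad\ell=4\sqrt\Lambda,\qquad\omega=\frac{\delta}{\Lambda\sqrt\beta},\qquad H=\frac{\omega^2m}{R^2}.$$
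These parameters satisfy
$$\Gamma/\kappa^2\le\omega^2m,\qquad H\ge\kappa^{-2},\qquad e^{-\ell^2/4}\le\omega.\tag{11}$$

*Scales.* Let $J$ be the least integer with $2^J>\beta R$, so that $1\le J\le2\Lambda$. For $0\le k\le J$, put $\tau_k=2^{J-k}$. Given $\mathbf x$, let $\rho_k$ be the least element of $\{1,2,4,\dots\}$ with $\rho_k\ge r_{\tau_k}(\mathbf x)$.

The monotonicity properties of $r_\tau$ give $\rho_{k+1}\in\{\rho_k,\rho_k/2\}$ and $\rho_J=1$. Thus at most $2^J$ sequences $(\rho_k)$ occur. We fix one of them until the last step, and let $\mathcal U$ be the set of pairs $\mathbf U$ that produce it.

Since $\|\mathbf x\|_{\mathbf B}\le\tau_0$, we have $\beta/\sqrt2\le r_{\tau_0}(\mathbf x)\le\beta$, hence $\beta/\sqrt2\le\rho_0\le2\beta$. The ratios $t_k:=\tau_k/\rho_k$ therefore satisfy
$$R/2\le t_0\le3R,\qquad t_{k+1}\in\{t_k,t_k/2\},\qquad t_J=1.$$
With $H_k:=\omega^2m/t_k^2$, it follows that
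$$H/9\le H_k\le H_{k+1}\le4H_k,\qquad\frac{\Gamma}{\kappa^2t_k^2}\le H_k,\qquad t_k\sqrt{H_k}=\omega\sqrt m.\tag{12}$$

*A martingale.* Let $\boldsymbol\xi,\boldsymbol\xi'$ be standard Brownian motions in $\mathbb R^n$, independent of each other and of $\mathbf g$. For $\mathbf U\in\mathcal U$, regard $\mathbf X=(\mathbf{Bx},\mathbf{Bw})$ as an element of $(\mathbb R^2)^n$. Define
$$\mathbf Y_k=\big(\mathbf{Bx}+\boldsymbol\xi(\tau_k^2),\ \mathbf{Bw}+\boldsymbol\xi'(16t_k^2)\big),\qquad\mathbf Z_k=\mathbb E[\mathbf X\mid\mathbf Y_k]\qquad(0<k<J),$$
together with $\mathbf Z_0=\mathbf 0$ and $\mathbf Z_J=\mathbf X$.

Both Brownian times are nonincreasing in $k$. Hence the family $(\mathbf Y_j-\mathbf Y_k)_{j<k}$ is independent of $(\mathbf X,\mathbf Y_k)$, and $\mathbf Z_k=\mathbb E[\mathbf X\mid\mathbf Y_1,\dots,\mathbf Y_k]$. So $(\mathbf Z_k)$ is a Gaussian martingale, and its increments are independent.

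The joint distribution of $(\mathbf B,\boldsymbol\xi,\boldsymbol\xi')$ is invariant under the transitive group, and the regression maps $\mathbf Y_k\mapsto\mathbf Z_k$ commute with this group. Consequently, the $2\times2$ matrix
$$\mathbf Q_k:=\mathbf I+\operatorname{Cov}\big((\mathbf X-\mathbf Z_k)_i\big)$$
does not depend on $i$. For the same reason, if $\mathbf U,\mathbf U'\in\mathcal U$, all blocks of $\mathbf Z_k(\mathbf U)-\mathbf Z_k(\mathbf U')$ have the same distribution.

Write $\Phi_k(\mathbf U)=\Phi(\mathbf Z_k,\mathbf Q_k)$. The quantity to be bounded is $|\Phi_J(\mathbf U)^2-\Phi_0(\mathbf U)^2|$. Each block of $\mathbf Z_k-\mathbf Z_{k-1}$ has covariance $\mathbf Q_{k-1}-\mathbf Q_k$, so convolution of Gaussian distributions gives
$$\mathbb E\big[\Phi_k(\mathbf U)^2\mid\mathbf Z_{k-1}\big]=\Phi_{k-1}(\mathbf U)^2.\tag{13}$$

*Residual covariances.* With $\mathbf D_k=\operatorname{diag}(\rho_k,4)$, we claim that
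$$\operatorname{sd}\big(\mathbf D_k^{-1}(\mathbf X-\mathbf Z_k)\big)\le2t_k,\qquad\tfrac1{27}\mathbf D_k^2\preceq\mathbf Q_k\preceq5\mathbf D_k^2.\tag{14}$$
For $0<k<J$, we have
$$\mathbf D_k^{-1}\mathbf Y_k=\mathbf{Vg}+t_k\boldsymbol\zeta,\qquad\mathbf V=\begin{bmatrix}\mathbf V_{\mathbf x}/\rho_k\\ \mathbf V_{\mathbf w}/4\end{bmatrix},\tag{15}$$
where $\boldsymbol\zeta$ is standard Gaussian and is the same for all $\mathbf U\in\mathcal U$. The first bound in (14) then follows from (10). It is trivial for $k=J$. For $k=0$, it follows from $\beta R/\rho_0+R/4\le2t_0$.

For the second bound, let $v_1,v_2$ be the diagonal entries of $\mathbf Q_k-\mathbf I$. Clearly $v_2\le1$. We check that
$$v_1\le2\rho_k^2,\qquad1+v_1\ge3\rho_k^2/16.\tag{16}$$
This holds for $k=0$, where $v_1=\beta^2$, and for $k=J$, where $v_1=0$.

For $0<k<J$, let $\mathbf f,\mathbf f'$ be the residuals of $\mathbf{Bx},\mathbf{Bw}$ after conditioning on the first component of $\mathbf Y_k$ alone. Then
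$$\mathbb E\|\mathbf f\|_2^2=nr_{\tau_k}(\mathbf x)^2,\qquad\operatorname{sd}(\mathbf f)\le\tau_k,\qquad\mathbb E\|\mathbf f'\|_2^2\le n.$$
Thus $\mathbf M=\mathbb E[\mathbf f\mathbf f'^\top]$ satisfies $\|\mathbf M\|_F^2\le n\tau_k^2$. Conditioning also on the second component lowers the total variance of $\mathbf f$ by
$$\operatorname{tr}\big[\mathbf M(\operatorname{Cov}\mathbf f'+16t_k^2\mathbf I)^{-1}\mathbf M^\top\big]\le n\rho_k^2/16 .$$
Hence $r_{\tau_k}(\mathbf x)^2-\rho_k^2/16\le v_1\le\rho_k^2$. Since either $\rho_k=1$ or $r_{\tau_k}(\mathbf x)>\rho_k/2$, we obtain (16).

Now let $\mathbf a\in\mathbb R^2$. The triangle inequality for standard deviations gives $v_1a_1^2\le2\mathbf a^\top(\mathbf Q_k-\mathbf I)\mathbf a+2a_2^2$, and it also gives the upper bound in
$$\max\{(1+v_1)a_1^2/2,\ a_2^2\}\le\mathbf a^\top\mathbf Q_k\mathbf a\le(1+2v_1)a_1^2+3a_2^2.$$
Together with (16), this proves (14).

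*Approximations.* For $1\le k\le J$, we construct a map $\mathbf U\mapsto\mathbf U_k=[\mathbf x_k\,|\,\mathbf w_k]$ from $\mathcal U$ to itself. It takes at most $\exp(CH_k)$ values and satisfies
$$\|\mathbf x-\mathbf x_k\|_{\mathbf B}\le\kappa\tau_k,\qquad\|\mathbf w-\mathbf w_k\|_{\mathbf B}\le\kappa t_k,\qquad\max_j\big\|\mathbf D_j^{-1}\big(\mathbf Q_j(\mathbf U)-\mathbf Q_j(\mathbf U_k)\big)\mathbf D_j^{-1}\big\|\le\kappa.\tag{17}$$

The vectors $\mathbf x$ occurring in $\mathcal U$ lie in $\beta K_s$. By (7), they have a $\tau_0$-net of log-cardinality at most $8\Gamma/t_0^2$. By Lemma 6, each cell of a $\tau_j$-net lies in a translate of $5\rho_jK_s$. Refining a $\tau_j$-net to a $\tau_{j+1}$-net therefore adds at most $C\Gamma/t_j^2$ to the log-cardinality. Likewise, refining a $\tau_k$-net to a $(\kappa\tau_k/2)$-net adds at most $C\Gamma/(\kappa t_k)^2$. Since $t_j\ge t_k$ for $j\le k$, the total is at most
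$$C\Gamma(k+1+\kappa^{-2})/t_k^2\le CH_k.$$

The vectors $\mathbf w$ have a $(\kappa t_k/2)$-net of log-cardinality at most $CH_k$, by (7) and (12). By (14), the tuple $(\mathbf D_j^{-1}\mathbf Q_j\mathbf D_j^{-1})_{j\le J}$ consists of bounded $2\times2$ matrices. Its range can be covered to accuracy $\kappa/2$ with log-cardinality at most $C(J+1)\ln(C/\kappa)\le C\kappa^{-2}\le CH_k$.

Partition $\mathcal U$ according to these three approximations, and choose a representative in each nonempty cell. This gives (17). All these choices are deterministic. We also put $\mathbf U_0=\mathbf U$.

*Changing the level.* Fix $1\le k\le J$ and a value of $\mathbf U_k$. We have $\operatorname{Cov}(\mathbf Z_k-\mathbf Z_{k-1})\preceq\operatorname{Cov}(\mathbf X-\mathbf Z_{k-1})$ and $\mathbf D_{k-1}\preceq2\mathbf D_k$, so (14) implies
$$\operatorname{sd}\big(\mathbf Q_k^{-1/2}(\mathbf Z_k-\mathbf Z_{k-1})\big)\le Ct_k.$$
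Conditionally on $\mathbf Z_{k-1}$, Lemma 7(i) shows that $\Phi_k$ is an $m^{-1/2}$-Lipschitz function of this Gaussian vector. By (13) and the variance bound in (6), its conditional mean is within $Ct_k/\sqrt m$ of $\Phi_{k-1}$.

Apply the tail bound in (6) on both sides, with a large multiple of $H_k$, and take a union bound over the values of $\mathbf U_k$. By (12), with probability at least $1-e^{-H}$,
$$|\Phi_k(\mathbf U_k)-\Phi_{k-1}(\mathbf U_k)|\le C\omega\qquad\text{for all }\mathbf U\in\mathcal U.\tag{18}$$

*Changing the approximation.* Fix $0<k<J$ and one of the at most $\exp(CH_k)$ pairs $(\mathbf U_k,\mathbf U_{k+1})$ that occur. By (17), the corresponding matrices in (15) differ by at most $3\kappa t_k$ in operator norm. By (10) and (14), both satisfy $\operatorname{tr}\mathbf W\le10n/t_k^2$. Lemma 5 and (14) show that
$$\mathbf f:=\mathbf Q_k(\mathbf U_k)^{-1/2}\big(\mathbf Z_k(\mathbf U_{k+1})-\mathbf Z_k(\mathbf U_k)\big)$$
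satisfies $\operatorname{sd}(\mathbf f)\le C\kappa t_k$ and $\mathbb E\|\mathbf f\|_2^2\le C\kappa^2n$. Its $n$ blocks have the same distribution, so every entry has variance at most $C\kappa^2$. This is why the set $\Omega$ can be arbitrary.

Lemma 3, a union bound, and (11)–(12) now show that, with probability at least $1-e^{-H}$, all these pairs satisfy
$$\mathbf f_\Omega\in C\kappa\ell\,\mathbb B_\infty+C\omega\sqrt m\,\mathbb B_2.$$
We apply Lemma 7(ii) with $\varepsilon=C\kappa\ell^2=16C\delta/\Lambda$. Its hypothesis on the covariances follows from (14) and (17). The result is
$$|\Phi_k(\mathbf U_{k+1})-\Phi_k(\mathbf U_k)|\le C\frac\delta\Lambda\Phi_k(\mathbf U_k)+C\omega\qquad\text{for all }\mathbf U\in\mathcal U.\tag{19}$$
For $k=0$, the same inequality holds deterministically, because $\mathbf Z_0=\mathbf 0$.

At level $J$, we have $\mathbf Q_J=\mathbf I$ and $\mathbf Z_J=(\mathbf{Bx},\mathbf{Bw})$. By (17) and the $2s$-sparsity of $\mathbf x-\mathbf x_J$, both $(\mathbf x-\mathbf x_J)/2$ and $(\mathbf w-\mathbf w_J)/2$ belong to $K_s\cap\kappa\mathbb B_2$. Since $\ln(eR/\kappa)\le3\Lambda$, (8) and (11) give, with probability at least $1-e^{-H}$ and for all $\mathbf U\in\mathcal U$,
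$$\big(\mathbf Z_J(\mathbf U)-\mathbf Z_J(\mathbf U_J)\big)_\Omega\in C\Lambda\kappa\ell\,\mathbb B_\infty+C\Lambda\omega\sqrt m\,\mathbb B_2.$$
Lemma 7(ii), with $\varepsilon=C\Lambda\kappa\ell^2=16C\delta\le1/2$, yields
$$|\Phi_J(\mathbf U)-\Phi_J(\mathbf U_J)|\le C\delta\,\Phi_J(\mathbf U_J)+C\Lambda\omega.\tag{20}$$

*Conclusion.* Inequalities (18)–(20) hold for all levels and all sequences $(\rho_k)$, except with probability at most $2^J\cdot2Je^{-H}$. This is at most $e^{-H/2}$, since $H\ge\Lambda^4/\delta^2$ and $\delta$ is small. Consider the chain
$$\Phi_0(\mathbf U),\ \Phi_0(\mathbf U_1),\ \Phi_1(\mathbf U_1),\ \Phi_1(\mathbf U_2),\ \dots,\ \Phi_J(\mathbf U_J),\ \Phi_J(\mathbf U).$$
Its first term is at most $\beta^{-1/2}$, because $\det(\mathbf I+\mathbf U^\top\mathbf U)\ge\beta^2$. Along the chain, the relative errors sum to at most $C\delta$, and the additive errors sum to at most $C\Lambda\omega=C\delta\beta^{-1/2}$.

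Hence every term is at most $C\beta^{-1/2}$, and the two ends differ by at most $C\delta\beta^{-1/2}$. Their squares differ by at most $C\delta/\beta$. This last statement involves only $\mathbf B$, and it is the required bound. □

We now pass from Gaussian kernels to counts of rows.

**Corollary 9.** *There is an absolute constant $c_0>0$ with the following property. Let $\beta\ge1$ and $L=\ln(e\beta R)$, and assume $m\ge C\beta\,\Gamma L^6$. With probability at least $1-\exp(-cm/(\beta R^2L^2))$, for every unit vector $\mathbf u\in\Sigma_s$ and every $\mathbf w\in K_s$ orthogonal to $\mathbf u$, at least $c_0m/\beta$ indices $i\in\Omega$ satisfy*
$$\frac1{10\beta}<\langle\mathbf b_i,\mathbf u\rangle<\frac1{2\beta},\qquad\langle\mathbf b_i,\mathbf w\rangle>\frac{8\|\mathbf w\|_2^2}{1+\|\mathbf w\|_2^2}-2.\tag{21}$$

*Proof.* Let $\mathbf U=[20\beta\mathbf u\,|\,\mathbf w]$, so that $\mathbf G=\mathbf U^\top\mathbf U$ is diagonal. Put $\mathbf p=(8,8)$ and $\mathbf q=\mathbf G(\mathbf I+\mathbf G)^{-1}\mathbf p$, and define
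$$F(\mathbf v)=\phi_{\mathbf I}(\mathbf v-\mathbf p)\big(4-\cosh(v_1-q_1)-\cosh(v_2-q_2)\big).$$
We have $F\le1$, and $F(\mathbf v)>0$ forces $\|\mathbf v-\mathbf q\|_\infty<2$. Since $4\le q_1\le8$, the inequality $F(\mathbf U^\top\mathbf b_i)>0$ implies (21). The number of indices satisfying (21) is therefore at least $\sum_{i\in\Omega}F(\mathbf U^\top\mathbf b_i)$.

Weighting $\mathcal N(\mathbf 0,\mathbf G)$ by $\phi_{\mathbf I}(\cdot-\mathbf p)$ produces $\phi_{\mathbf I+\mathbf G}(\mathbf p)$ times a Gaussian distribution with mean $\mathbf q$ and covariance $\mathbf G(\mathbf I+\mathbf G)^{-1}\preceq\mathbf I$. Hence
$$\mathbb EF(\mathbf U^\top\mathbf b_i)\ge(4-2\sqrt e)\,\phi_{\mathbf I+\mathbf G}(\mathbf p)\ge2c_0/\beta$$
for an absolute constant $c_0>0$.

Completing squares shows that $F$ is a linear combination of the translates of $\phi_{\mathbf I}$ by $(8,8)$, $(8\pm1,8)$, and $(8,8\pm1)$. The coefficients are at most $e^9$ in absolute value. Apply Proposition 8 at these five points, with $20\beta$ in place of $\beta$ and a small absolute constant $\delta$. The empirical mean of $F$ is then at least $c_0/\beta$ for all $\mathbf u,\mathbf w$. □

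## 3 Recovery at arbitrary magnitude

We now deduce Theorem 1. Replacing $\mathbf x$ by $\sigma\mathbf x$, we may assume $\sigma=1$. If $\mathbf x=\mathbf 0$, then (4) forces $\eta=0$ and both procedures return $\mathbf 0$. So let $\mathbf x\ne\mathbf 0$, and write
$$\mathbf u=\mathbf x/\|\mathbf x\|_2,\qquad\mathbf v_\perp=\mathbf v-\langle\mathbf v,\mathbf u\rangle\mathbf u,\qquad\mathcal I=\{i:|y_i|<\mu\}.$$

### 3.1 Auxiliary lemmas

The first lemma is a lower bound for the nonsaturated rows.

**Lemma 10.** *Assume that the conclusion of Corollary 9 holds for a sparsity $s'\ge s$. Let $\mathbf x\in\Sigma_s\setminus\{\mathbf 0\}$ and $\mathbf e$ satisfy (4), with $c$ small enough. Then*
$$\|\mathbf v\|_2\le C\beta^{3/2}\|\mathbf A_{\mathcal I}\mathbf v\|_2/\sqrt m$$
*for every $\mathbf v\in\mathbb R^N$ such that*
$$\|\mathbf v_\perp\|_1\le\sqrt{s'}\,\max\Big\{\|\mathbf v_\perp\|_2,\ \frac{|\langle\mathbf v,\mathbf u\rangle|}{40\beta}\Big\}.\tag{22}$$

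*Proof.* We may assume that $\mathbf v\ne\mathbf 0$ and $a:=\langle\mathbf v,\mathbf u\rangle\ge0$. Let $\lambda$ be the maximum in (22). Then $\mathbf w=\mathbf v_\perp/\lambda$ belongs to $K_{s'}$, and $\mathbf v=a\mathbf u+\lambda\mathbf w$.

At least $c_0m/\beta$ indices satisfy (21), and for each of them $|\langle\mathbf a_i,\mathbf x\rangle|<\mu/2$. At most $4\eta^2/\mu^2\le c_0m/(2\beta)$ indices have $|e_i|\ge\mu/2$. So at least $c_0m/(2\beta)$ indices satisfy (21) and belong to $\mathcal I$. Let $i$ be one of them.

If $\lambda=\|\mathbf v_\perp\|_2$, then $\|\mathbf w\|_2=1$ and
$$\langle\mathbf a_i,\mathbf v\rangle\ge\frac a{10\beta}+2\lambda\ge\frac{\|\mathbf v\|_2}{10\beta}.$$
Otherwise $\lambda=a/(40\beta)$, so $\|\mathbf v\|_2\le2a$ and
$$\langle\mathbf a_i,\mathbf v\rangle\ge\frac a{10\beta}-2\lambda=\frac a{20\beta}\ge\frac{\|\mathbf v\|_2}{40\beta}.$$
Summing the squares over these indices proves the lemma. □

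The second lemma is the usual cone constraint.

**Lemma 11.** *If $\|\mathbf x+\mathbf h\|_1\le\|\mathbf x\|_1$, then $\|\mathbf h_\perp\|_1\le3\sqrt s\,\|\mathbf h\|_2$.*

*Proof.* With $S=\operatorname{supp}\mathbf x$, the hypothesis gives $\|\mathbf h_{\overline S}\|_1\le\|\mathbf h_S\|_1$. Hence $\|\mathbf h\|_1\le2\sqrt s\,\|\mathbf h\|_2$. Moreover, $\|\langle\mathbf h,\mathbf u\rangle\mathbf u\|_1\le\sqrt s\,\|\mathbf h\|_2$. □

The third lemma explains why (3) needs fewer measurements than (2): its normalization prevents the error from being nearly parallel to $\mathbf x$.

**Lemma 12.** *There is an absolute integer constant $q$ with the following property. If $m\ge C\Gamma L^6$, then with probability at least $1-\exp(-cm/(R^2L^2))$, all $\mathbf x\in\Sigma_s\setminus\{\mathbf 0\}$ and $\mathbf e$ obeying (4) satisfy:*

*(i) $\langle\operatorname{sgn}(\mathbf y),\mathbf{Ax}\rangle>0$ and $\|\mathbf y\|_2>\eta$;*

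*(ii) if $\|\mathbf x+\mathbf h\|_1\le\|\mathbf x\|_1$ and $\langle\operatorname{sgn}(\mathbf y),\mathbf{Ah}\rangle=0$, then $\|\mathbf h_\perp\|_1\le q\sqrt s\,\|\mathbf h_\perp\|_2$.*

*Proof.* Apply Corollary 9 with $\beta=1$ and $\mathbf w=\mathbf 0$. For every unit $\mathbf u\in\Sigma_s$, at least $c_0m$ rows satisfy $\langle\mathbf a_i,\mathbf u\rangle>1/10$. Put $c_1=c_0/10$. If the constant in (4) is small enough, then
$$\langle\operatorname{sgn}(\mathbf y),\mathbf{Ax}\rangle\ge\|\mathbf{Ax}\|_1-2\|\mathbf e\|_1\ge c_1m\|\mathbf x\|_2/2\tag{23}$$
and
$$\|\mathbf y\|_2\ge\sqrt{c_0m}\,\min\{\mu,\|\mathbf x\|_2/10\}-\eta>\eta.$$
This proves (i).

Next, apply (9) with $\kappa=1/q$ and $H=m/(qR)^2$. Choosing first $q\ge6$ and then the constant in the hypothesis on $m$ large enough, we obtain
$$\|\mathbf{Av}\|_1\le\sqrt m\,\|\mathbf{Av}\|_2\le c_1m/16\qquad\text{for all }\mathbf v\in K_s\cap q^{-1}\mathbb B_2.\tag{24}$$
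The two events used so far hold together with the stated probability.

Let $\mathbf h$ be as in (ii), and suppose that $\|\mathbf h_\perp\|_2<3\|\mathbf h\|_2/q$. Then $|\langle\mathbf h,\mathbf u\rangle|\ge\|\mathbf h\|_2/2>0$. By Lemma 11, (24) applies to $\mathbf h_\perp/(3\|\mathbf h\|_2)$. With (23), this gives
$$\frac{c_1m}4\|\mathbf h\|_2\le|\langle\mathbf h,\mathbf u\rangle|\,\langle\operatorname{sgn}(\mathbf y),\mathbf{Au}\rangle=|\langle\operatorname{sgn}(\mathbf y),\mathbf{Ah}_\perp\rangle|\le\frac{3c_1m}{16}\|\mathbf h\|_2,$$
which is a contradiction. Thus $3\|\mathbf h\|_2\le q\|\mathbf h_\perp\|_2$, and (ii) follows from Lemma 11. □

### 3.2 Main result

*Proof of Theorem 1(a).* Let $q=\lceil240\beta\rceil$. Apply Corollary 9 with the sparsity $s'=q^2s$ and the admissible pair $(qR,q^2\Gamma)$. Since $\ln(e\beta qR)\le CL$, this requires $m\ge C\beta^3\Gamma L^6$ and gives the probability stated in (a).

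The vector $\mathbf x$ is feasible for (2), so $\mathbf h=\mathbf x^\sharp-\mathbf x$ satisfies $\|\mathbf x+\mathbf h\|_1\le\|\mathbf x\|_1$. For $\mathbf v=\mathbf h$, the maximum in (22) is at least $\|\mathbf h\|_2/(80\beta)$. Lemma 11 therefore shows that (22) holds. Feasibility of $\mathbf x$ and $\mathbf x^\sharp$ gives $\|\mathbf A_{\mathcal I}\mathbf h\|_2\le2\eta$, and Lemma 10 yields (5). □

*Proof of Theorem 1(b).* Let $q$ now be the constant of Lemma 12. We work on the event of that lemma and on the event of Corollary 9 for the sparsity $s'=q^2s$. When $m\ge C\beta\Gamma L^6$, both hold with the probability stated in (b).

Put $b=\langle\operatorname{sgn}(\mathbf y),\mathbf{Ax}\rangle>0$. By homogeneity, we may replace the right-hand side $1$ in (3) by $b$ without changing the output. The pair $(\mathbf x,1)$ is then feasible. Every feasible pair satisfies $\theta(\|\mathbf y\|_2-\eta)\le\|\mathbf{Az}\|_2$, so the sublevel sets of the program are compact and a minimizer exists.

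Let $(\mathbf z,\theta)$ be any minimizer. The vector $\mathbf h=\mathbf z-\mathbf x$ satisfies the hypotheses of Lemma 12(ii). The vector $\mathbf v=\mathbf z-\theta\mathbf x$ has $\mathbf v_\perp=\mathbf h_\perp$, so it satisfies (22). Moreover,
$$\|\mathbf A_{\mathcal I}\mathbf v\|_2\le\|\mathbf A_{\mathcal I}\mathbf z-\theta\mathbf y_{\mathcal I}\|_2+\theta\|\mathbf e_{\mathcal I}\|_2\le2\theta\eta.$$
Lemma 10 gives
$$\|\mathbf z-\theta\mathbf x\|_2\le C\theta\beta^{3/2}\eta/\sqrt m.$$
The normalization rules out $\mathbf z=\mathbf 0$, hence $\theta>0$. Dividing by $\theta$ gives (5). □

## 4 Optimality of the powers of β

The following lower bounds match the three powers of $\beta$ in Theorem 1. Part (iii) is the counterpart in our setting of [1, Theorem 1.8].

**Proposition 13.** *Let $\mathbf A$ be a stationary Gaussian matrix, $\beta\ge1$, and $s\le N$. Put $\mathcal X=\{\mathbf x\in\Sigma_s:\sigma\|\mathbf x\|_2\le\beta\mu\}$.*

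*(i) The map $\mathbf x\mapsto\mathcal S(\mathbf{Ax})$ is injective on $\mathcal X$ with probability at most $2m/(\beta s)$.*

*(ii) If $\mathbf A$ is partial circulant and $N\ge C\beta^2s\ln^4(2N)$, then (2) with $\eta=0$ recovers all of $\mathcal X$ with probability at most $4m/(\beta^3s)+1/N$.*

*(iii) Let $0<\eta\le2\mu\sqrt{m/\beta}$. With probability at least $1/2$, there are $\mathbf x,\mathbf x'\in\mathcal X$ of norm at least $\beta\mu/(2\sigma)$ and $\mathbf e\in\eta\mathbb B_2$ such that*
$$\mathcal S(\mathbf{Ax}+\mathbf e)=\mathcal S(\mathbf{Ax}'),\qquad\|\mathbf x-\mathbf x'\|_2=\frac{\beta^{3/2}\eta}{4\sigma\sqrt m}.$$

*Proof.* Assume $\sigma=1$. Fix $\mathbf x$ with $s$ equal nonzero entries and $\|\mathbf x\|_2=\beta\mu$. For $a>0$, the set $\mathcal I_a=\{i:|\langle\mathbf a_i,\mathbf x\rangle|\le a\mu\}$ satisfies $\mathbb E|\mathcal I_a|\le am/\beta$.

(i) By Markov's inequality, $|\mathcal I_2|<s$ except with probability at most $2m/(\beta s)$. In that case, some nonzero vector supported on $\operatorname{supp}\mathbf x$ is orthogonal to all rows in $\mathcal I_2$. Adding a small multiple of it to $\mathbf x/2$ leaves the saturated measurements unchanged, and the result stays in $\mathcal X$.

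(ii) The matrix $\mathbf B^\top$ is itself Gaussian circulant. The restricted isometry theorem of [11, Section 4] implies that, if $N\ge Ck\ln^4(2N)$, then with probability at least $1-1/N$,
$$\|\mathbf B^\top\mathbf v\|_2\ge\tfrac12\sqrt N\,\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in\Sigma_k.$$
Take $k=\lceil\beta^2s\rceil$. By Markov's inequality, $|\mathcal I_1|<\beta^2s/4$ except with probability at most $4m/(\beta^3s)$.

When both events occur, $\|\mathbf A_{\mathcal I_1}^\top\mathbf v\|_\infty\ge\|\mathbf v\|_2/2$ for all $\mathbf v$. By duality, $\mathbf A_{\mathcal I_1}(\mathbb B_1)\supseteq\frac12\mathbb B_2$. So there is a vector $\mathbf z$ with $\mathbf A_{\mathcal I_1}\mathbf z=\mathbf A_{\mathcal I_1}\mathbf x$ and
$$\|\mathbf z\|_1\le2\mu\sqrt{|\mathcal I_1|}<\beta\mu\sqrt s=\|\mathbf x\|_1.$$
For small $t>0$, the vector $(1-t)\mathbf x+t\mathbf z$ has the same saturated measurements as $\mathbf x$ and a smaller $\ell_1$-norm.

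(iii) Put $t=\eta\sqrt\beta/(4\mu\sqrt m)\le1/2$ and $\mathbf x'=(1-t)\mathbf x$. Define $e_i=-t\langle\mathbf a_i,\mathbf x\rangle$ for $i\in\mathcal I_2$, and $e_i=0$ otherwise. Then $\mathcal S(\mathbf{Ax}+\mathbf e)=\mathcal S(\mathbf{Ax}')$, and $\|\mathbf x-\mathbf x'\|_2=t\beta\mu$ has the stated value. Finally,
$$\mathbb E\|\mathbf e\|_2^2\le4t^2\mu^2\,\mathbb E|\mathcal I_2|\le\eta^2/2,$$
so $\|\mathbf e\|_2\le\eta$ with probability at least $1/2$. □
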